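# Mean-variance portfolio selection when only the law of the exit time is known: optimal strategies and a sharp power law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study discounted mean-variance investment without portfolio constraints when the exit time has a known law on a finite horizon but may depend on the market in any non-anticipating way. For the multi-period model with i.i.d. excess returns, cash flow and liability, we obtain a saddle point and a recursion for the optimal strategy. We then compare the best guaranteed Sharpe ratio $S$ of the trading gains with its value $S_\circ$ under independent exit. For every nondegenerate, arbitrage-free i.i.d. market with finite variance, we determine the largest exponent $\alpha$ such that $1+S^2\ge(1+S_\circ^2)^\alpha$ for all exit laws. In the Black–Scholes market, $\alpha=\sqrt2-1$. There the bound is sharp at every level, and holding the fraction $\sqrt2-1$ of the classical position secures it. In that market, every atomless exit law has a saddle point at which exit wealth is a deterministic function of the exit date. For bounded i.i.d. returns and a small constant exit rate $h$, we prove $S^2\sim H/(h\log(1/h))$, where $H$ is the minimal entropy of a one-period martingale measure.

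## 1 Introduction

An investor seldom knows when the money will be needed, and the need may arise precisely because markets have fallen. The mean-variance model of Markowitz [1] has a fixed horizon, as do its dynamic versions, solved by Li and Ng [2] in discrete time and by Zhou and Li [3] in continuous time. Cui et al. [4] introduced the mean-field formulation, and Yi et al. [5] applied it to an uncertain exit time. Liu et al. [6] added a liability and a random cash flow, and argued that their correlation with asset returns must be taken into account. Their exit time, however, remains independent of the market.

Several authors have allowed a specified dependence. Martellini and Urošević [7] treated the static mean-variance problem. Bouchard and Pham [8] and Blanchet-Scalliet et al. [9] treated expected utility, and Kharroubi et al. [10] treated mean-variance hedging. Huang et al. [11] studied a static worst-case CVaR problem with partial information on the exit distribution. Optimal stopping of a fixed process under a prescribed law of the stopping time was developed by Bayraktar and Miller [12], Beiglböck et al. [13] and Källblad [14]. Karatzas and Sudderth [15] solved a game between a controller and an unconstrained stopper. To our knowledge, none of this work determines how much of the dynamic efficient frontier survives when the exit probabilities are kept and independence is dropped.

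This paper answers that question. After solving the game for every exit law (Theorem 1), we prove the following.

- In a nondegenerate, arbitrage-free i.i.d. market with finite variance, the guaranteed Sharpe ratio obeys a power law whose best exponent solves a one-period problem. One linear rule achieves this exponent for all exit times at once (Theorem 2).
- With bounded returns and a small constant exit rate, the loss is exactly logarithmic. Its constant is an entropy, which the first two moments do not determine (Theorem 3).
- In the Black–Scholes market, an optimal investor holds between zero and the classical position. If the exit law is atomless, a least favourable exit occurs on a deterministic wealth floor (Theorem 4).
- In the same market, the best exponent and a fraction that achieves it both equal $\sqrt2-1$. Inverse Gaussian exit laws are solved in closed form in the limit of a long horizon (Theorem 5).

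Several tools are borrowed. Multipliers for the exit law and barrier-shaped stopping rules appear in [13]. Hölder bounds for stopped exponentials, tested on hitting times of lines, are classical; see Kazamaki [16]. We also use the duality with $p$-optimal and minimal entropy martingale measures [17,18], and the idea of portfolio insurance [19].

Section 2 sets up the model, and Section 3 converts it into a quadratic game. Section 4 states the results. Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Multi-period model with a market-dependent exit time

All amounts are measured in units of the risk-free asset. In period $t$, let $D_t\in\mathbb R^n$ be the vector of excess returns, $c_t$ the cash flow, and $y_t$ the growth factor of the liability. The vectors $(D_t,c_t,y_t)$, $t\ge0$, are independent and square integrable, with known laws. Their components may be dependent. Each $D_t$ has the law of a vector $D$ with

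$$\operatorname{Cov}(D)\succ0,\qquad \mathbb E[D]\ne0,\qquad P(u'D<0)>0\quad\text{for all }u\neq0. \tag{1}$$

The last condition excludes arbitrage. Let $\mathcal F_t$ be generated by the vectors of periods $0,\dots,t-1$. A strategy is a sequence $v_t\in L^2(\mathcal F_t;\mathbb R^n)$. Wealth and liability start from constants and follow

$$w_{t+1}=w_t+D_t'v_t+c_t,\qquad Q_{t+1}=y_tQ_t .$$

The surplus is $X_t=w_t-Q_t=A_t+G_t$, where $G_t=\sum_{s<t}D_s'v_s$ is the trading gain and $A_t$ does not depend on $v$.

An *exit time* is a stopping time of the filtration $\mathcal F_t\vee\sigma(U)$, where $U$ is an independent uniform variable. It may react to past returns and to private events, but it cannot foresee returns. Its weights $\beta_t=P(\tau=t\mid\mathcal F_\infty)$ are adapted, nonnegative and sum to one. Every such family of weights defines an exit time.

Given a law $p$ on $\{1,\dots,T\}$, let $\mathcal T(p)$ be the set of exit times with law $p$. For $\lambda>0$, the problem is

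$$J^*(\lambda)=\inf_v\sup_{\tau\in\mathcal T(p)}J(v,\tau),\qquad J(v,\tau)=\operatorname{Var}(X_\tau)-\lambda\mathbb E[X_\tau]. \tag{2}$$

We use the full variance

$$\operatorname{Var}(X_\tau)=\mathbb E[\operatorname{Var}(X_\tau\mid\tau)]+\operatorname{Var}(\mathbb E[X_\tau\mid\tau]). \tag{3}$$

The risk criterion of [6] is the first term of (3).

## 3 Minimax formulation

Let $I$ be the support of $p$. The constraint on the exit law can be replaced by a price for each date.

**Lemma 1.** *For $t\in I$, let $\Phi_t(\vartheta)\in L^1(\mathcal F_t)$ be convex in a parameter $\vartheta$ from a convex set, with $\mathbb E[\Phi_t(\vartheta)]$ bounded below. Then*

$$\inf_\vartheta\max_{\tau\in\mathcal T(p)}\mathbb E[\Phi_\tau]=\max_{\tau\in\mathcal T(p)}\inf_\vartheta\mathbb E[\Phi_\tau]=\min_{\varphi\in\mathbb R^I}\Big\{\sum_{t\in I}p_t\varphi_t+\inf_\vartheta\max_\sigma\mathbb E[\Phi_\sigma-\varphi_\sigma]\Big\},$$

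*where $\sigma$ runs over all exit times with values in $I$.*

Let $Y_t=1-G_t$ be the shortfall from a unit target. Write $\operatorname{SR}(G)=\mathbb E[G]/\sqrt{\operatorname{Var}(G)}$, with $0/0=0$. Define

$$R(p)=\inf_v\sup_{\tau\in\mathcal T(p)}\mathbb E[Y_\tau^2],\qquad S(p)=\sup_v\inf_{\tau\in\mathcal T(p)}\operatorname{SR}(G_\tau).$$

Let $R_\circ(p)$ and $S_\circ(p)$ be the corresponding values when $\tau$ is independent of the market. Put

$$\rho=\min_u\mathbb E[(1-u'D)^2]=1-\mathbb E[D']\,\mathbb E^{-1}[DD']\,\mathbb E[D]\in(0,1).$$

Every strategy has $\mathbb E[Y_t^2]\ge\rho^t$. The classical rule $v_t=Y_t\,\mathbb E^{-1}[DD']\,\mathbb E[D]$ gives equality at all dates. Hence $R_\circ(p)=\sum_tp_t\rho^t$.

**Proposition 1.** *We have $1+S^2=1/R$ and $1+S_\circ^2=1/R_\circ$. With $\Delta=\|\max_{t\le T}|A_t-A_0|\|_2$,*

$$\Big|J^*(\lambda)+\lambda X_0+\frac{\lambda^2S^2}{4}\Big|\le\lambda(1+S)\Delta+\Delta^2. \tag{4}$$

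Without cash flow and liability, $\Delta=0$ and $S$ determines the whole efficient frontier. In general, it determines the leading term as $\lambda\to\infty$.

## 4 The optimal strategy

### 4.1 The multi-period market

Suppose $p_T>0$. For $\gamma\in\mathbb R$ and $\varphi\in\mathbb R^I$, define the backward recursion

$$\begin{aligned}
C_t(w,Q)&=\min_{v\in\mathbb R^n}\mathbb E[V_{t+1}(w+D_t'v+c_t,\ y_tQ)],\\
V_t(w,Q)&=\begin{cases}\max\{(w-Q-\gamma)^2-\varphi_t,\ C_t(w,Q)\},&t\in I,\\ C_t(w,Q),&t\notin I,\end{cases}
\end{aligned} \tag{5}$$

for $t<T$, with boundary condition $V_T=(w-Q-\gamma)^2-\varphi_T$.

**Theorem 1.** *Problem (2) has a saddle point $(v^*,\tau^*)$, and*

$$J^*(\lambda)=\min_{\gamma,\varphi}\Big\{C_0(w_0,Q_0)+\sum_{t\in I}p_t\varphi_t-\lambda\gamma+\frac{\lambda^2}4\Big\}. \tag{6}$$

*This is a finite-dimensional convex program. At any of its solutions, the minimizers in (5) define an optimal feedback strategy.*

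To measure the cost of dependence, define

$$m(a)=\min_u\mathbb E|1-u'D|^a,\qquad a^*=\max\{a\ge2:\ m(a)\le\rho^{(a-2)/2}\},\qquad \alpha=1-\frac2{a^*}.$$

The Appendix shows that these extrema exist. Let $u^*$ attain $m(a^*)$.

**Theorem 2.** *Assume (1).*

*(i) For every horizon and every exit law $p$,*

$$1+S(p)^2\ \ge\ \big(1+S_\circ(p)^2\big)^{\alpha}. \tag{7}$$

*The rule $v_t=Y_tu^*$, which does not depend on $p$, secures this bound.*

*(ii) No larger exponent is valid for all exit laws, even if the right side is multiplied by a positive constant.*

*(iii) We have $\alpha>0$ if and only if some portfolio return $u'D$ with nonzero mean has a finite moment of order greater than two.*

For a constant exit rate, the loss can be found exactly. If $D$ is bounded, let $\bar u$ minimize $\mathbb E[e^{-u'D}]$ and put

$$H=-\log\mathbb E[e^{-\bar u'D}]>0 .$$

This is the minimal relative entropy of a one-period martingale measure [18].

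**Theorem 3.** *Assume (1) and let $D$ be bounded. Let $h\downarrow0$ and $\Lambda=\log(1/h)$. Suppose the exit laws $p^h$ satisfy $p_t^h/h\to1$ uniformly for $1\le t\le\Lambda^2$. Then*

$$S_\circ(p^h)^2\sim\frac{1-\rho}{\rho\,h},\qquad S(p^h)^2\sim\frac{H}{h\log(1/h)}. \tag{8}$$

*An asymptotically optimal strategy is*

$$v_t=\Lambda^{-1/2}\,Y_t\Big(1-\frac{Y_t}{1+1/\Lambda}\Big)\bar u. \tag{9}$$

*For small $h$, it keeps $G_t>-1/\Lambda$ at all dates.*

**Remark 1.** For a uniform exit date in $\{1,\dots,T\}$, Theorem 3 gives $S^2\sim HT/\log T$. Strategy (9) is a portfolio insurance rule, although the problem imposes no floor on wealth.

### 4.2 The Black–Scholes market

We now consider continuous trading in one risky asset with constant market price of risk $\theta>0$, without cash flow or liability. Time is measured in units of $1/\theta^2$, so that

$$dY_t=-\pi_t\,(dt+dW_t),\qquad Y_0=1 .$$

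The exposure $\pi$ is progressively measurable for the Brownian filtration, with $\mathbb E\int_0^T\pi_t^2dt<\infty$. An exit law $\mu$ is a probability measure on $(0,T]$, for some finite $T$. Exit times and the quantities $R,S,R_\circ,S_\circ$ are defined as before, with the usual augmentation of the filtrations. The classical rule [3] is $\pi=Y$, and $R_\circ(\mu)=\int e^{-t}\mu(dt)$.

**Theorem 4.** *For every exit law $\mu$, the game defining $R(\mu)$ has a saddle point $(\pi^*,\tau^*)$ with $0\le\pi^*\le Y^*$, and $1+S(\mu)^2=1/R(\mu)$. If $\mu$ is atomless, the saddle point can be chosen so that, for a deterministic function $b:[0,T]\to[0,\infty]$,*

$$Y_t^*\le b(t)\ \text{ a.s. on }\{\tau^*>t\}\text{ for each }t,\qquad Y^*_{\tau^*}=b(\tau^*)\ \text{ a.s.} \tag{10}$$

**Remark 2.** As in the proof of Proposition 1, the optimal wealth is $X_0+\frac{\lambda}{2R}(1-Y^*)$. Under (10), the first term of (3) is zero. All the risk at the saddle point lies in the term that the criterion of [6] leaves out.

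**Theorem 5.** *In the Black–Scholes market, the following hold.*

*(i) For every exit law $\mu$,*

$$1+S(\mu)^2\ \ge\ \big(1+S_\circ(\mu)^2\big)^{\sqrt2-1}. \tag{11}$$

*The rule $\pi_t=(\sqrt2-1)Y_t$ secures this bound.*

*(ii) For every $s>0$, with the infimum taken over all finite horizons and exit laws,*

$$\inf\{1+S(\mu)^2:\ S_\circ(\mu)\ge s\}=(1+s^2)^{\sqrt2-1}.$$

*(iii) Let $\ell>0$, $\nu\ge0$ and $\sigma=\inf\{t:\nu t-W_t=\ell\}$. Let $\mu_T$ be the law of $\sigma\wedge T$, and put*

$$\kappa=\sqrt{(2+\nu)^2-2}-1-\nu .$$

*Then $1+S(\mu_T)^2\to e^{(1-\kappa)\ell}$ as $T\to\infty$. The rule $\pi=\kappa Y$ and the exit time $\sigma\wedge T$ are asymptotically optimal for the two sides.*

For $\nu>0$, the law of $\sigma$ is inverse Gaussian with mean $\ell/\nu$ and variance $\ell/\nu^3$. Any positive mean and variance can be matched.

**Remark 3.** The classical rule does not achieve (11). Under it, $Y_te^{t/2}=e^{-W_t-t}$. Exit when this process reaches $B>1$, or at $T$ if that comes first. As $T\to\infty$, the Laplace transform of the passage time gives

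$$R_\circ\to B^{-1-\sqrt3},\qquad \mathbb E[Y_\tau^2]\to B^{1-\sqrt3},\qquad \mathbb E[Y_\tau]\to B^{-\sqrt2}.$$

For large $B$, its squared Sharpe ratio is therefore asymptotic to $(1+S_\circ^2)^{2-\sqrt3}$. This exponent is about $0.268$, against $0.414$ in (11).

## 5 Numerical example

**Example 1.** An inverse Gaussian exit time

Take an annual Sharpe ratio $\theta=0.5$ and a mean exit time of ten years. Table 1 gives the limits from Theorem 5(iii), together with those from $1+S_\circ^2=\exp(\ell(\sqrt{\nu^2+2}-\nu))$. The first row is the certain exit. A standard deviation of two years lowers the Sharpe ratio by 6% under independence and by 42% in the worst case.

Table 1: Independent and least favourable exit

| Standard deviation of exit (years) | $S_\circ$ | $S$ | Fraction $\kappa$ |
|---|---|---|---|
| 0 | 3.34 | 3.34 | 1.00 |
| 2 | 3.14 | 1.94 | 0.80 |
| 5 | 2.53 | 1.33 | 0.68 |
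| 10 | 1.81 | 0.96 | 0.59 |

**Example 2.** Two markets with equal first two moments

Up to scale, let $D$ equal $3/2$ or $-1/2$ with equal probabilities in the first market. In the second, let it equal $5/6$ or $-5/2$ with probabilities $0.9$ and $0.1$. Both have mean $1/2$ and variance $1$, so $S_\circ(p)$ is the same for every $p$. The first market has $\alpha\approx0.44$ and $H\approx0.131$. The second has $\alpha\approx0.39$ and $H\approx0.092$.

## 6 Conclusion

Exit probabilities alone support a sharp guarantee for the mean-variance investor. In i.i.d. markets, the guarantee is a power law whose exponent depends on more than two moments of the returns. In the Black–Scholes market, the exponent is $\sqrt2-1$, and scaling the classical position by the same number achieves it. With cash flow and liability, we have an exact recursion, but the sharp laws describe only the leading term in (4). The remaining terms, and the effect of portfolio constraints, are left for further work.

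## References

[1] H. M. Markowitz, *Portfolio selection*, J. Finance **7** (1952), 77–91.

[2] D. Li and W. L. Ng, *Optimal dynamic portfolio selection: Multiperiod mean-variance formulation*, Math. Finance **10** (2000), 387–406.

[3] X. Y. Zhou and D. Li, *Continuous-time mean-variance portfolio selection: A stochastic LQ framework*, Appl. Math. Optim. **42** (2000), 19–33.

[4] X. Y. Cui, X. Li, and D. Li, *Unified framework of mean-field formulations for optimal multi-period mean-variance portfolio selection*, IEEE Trans. Autom. Control **59** (2014), 1833–1844.

[5] L. Yi, X. P. Wu, X. Li, and X. Y. Cui, *A mean-field formulation for optimal multi-period mean-variance portfolio selection with an uncertain exit time*, Oper. Res. Lett. **42** (2014), 489–494.

[6] W. Liu, Y. Sun, and X. Chen, *Mean-field formulation for mean-variance asset-liability management with cash flow under an uncertain exit time*, Open Math. **20** (2022).

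[7] L. Martellini and B. Urošević, *Static mean-variance analysis with uncertain time horizon*, Management Sci. **52** (2006), 955–964.

[8] B. Bouchard and H. Pham, *Wealth-path dependent utility maximization in incomplete markets*, Finance Stoch. **8** (2004), 579–603.

[9] C. Blanchet-Scalliet, N. El Karoui, M. Jeanblanc, and L. Martellini, *Optimal investment decisions when time-horizon is uncertain*, J. Math. Econom. **44** (2008), 1100–1113.

[10] I. Kharroubi, T. Lim, and A. Ngoupeyou, *Mean-variance hedging on uncertain time horizon in a market with a jump*, Appl. Math. Optim. **68** (2013), 413–444.

[11] D. Huang, S. Zhu, F. J. Fabozzi, and M. Fukushima, *Portfolio selection with uncertain exit time: A robust CVaR approach*, J. Econom. Dynam. Control **32** (2008), 594–623.

[12] E. Bayraktar and C. W. Miller, *Distribution-constrained optimal stopping*, Math. Finance **29** (2019), 368–406.

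[13] M. Beiglböck, M. Eder, C. Elgert, and U. Schmock, *Geometry of distribution-constrained optimal stopping problems*, Probab. Theory Related Fields **172** (2018), 71–101.

[14] S. Källblad, *A dynamic programming principle for distribution-constrained optimal stopping*, arXiv:1703.08534.

[15] I. Karatzas and W. D. Sudderth, *The controller-and-stopper game for a linear diffusion*, Ann. Probab. **29** (2001), 1111–1127.

[16] N. Kazamaki, *Continuous Exponential Martingales and BMO*, Lecture Notes in Math. 1579, Springer, Berlin, 1994.

[17] P. Grandits, *The p-optimal martingale measure and its asymptotic relation with the minimal-entropy martingale measure*, Bernoulli **5** (1999), 225–247.

[18] M. Frittelli, *The minimal entropy martingale measure and the valuation problem in incomplete markets*, Math. Finance **10** (2000), 39–52.

[19] F. Black and A. F. Perold, *Theory of constant proportion portfolio insurance*, J. Econom. Dynam. Control **16** (1992), 403–426.

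[20] K. Fan, *Minimax theorems*, Proc. Natl. Acad. Sci. USA **39** (1953), 42–47.

[21] J. R. Baxter and R. V. Chacon, *Compactness of stopping times*, Z. Wahrsch. Verw. Gebiete **40** (1977), 169–181.

## Appendix

### The Proof of Lemma 1

*Proof.* We use Fan's theorem [20]. If a real function is concave and upper semicontinuous in a variable from a compact convex set, and convex in a variable from a convex set, then the maximum over the first and the infimum over the second commute.

The weights of $I$-valued exit times form a convex weak\*-compact subset of $\prod_{t\in I}L^\infty(\mathcal F_t)$. The function

$$\sum_{t\in I}\mathbb E[\beta_t\Phi_t(\vartheta)]+\sum_{t\in I}\varphi_t(p_t-\mathbb E[\beta_t])$$

is affine and continuous in $\beta$, and convex in $(\vartheta,\varphi)$. Its infimum over $\varphi$ is $-\infty$ unless $\mathbb E[\beta_t]=p_t$ for all $t$. Hence the second and third expressions in the lemma agree, for now with an infimum over $\varphi$. The first expression lies between them.

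The quantity in braces is finite and convex in $\varphi$, and it is unchanged when a constant is added to $\varphi$. Normalize $\min_t\varphi_t=0$ and let $\sigma$ be a date where $\varphi$ vanishes. The quantity is then at least a constant plus $\sum_tp_t\varphi_t$. It is therefore coercive, and the infimum is attained. □

### The Proof of Proposition 1

*Proof.* For $G\in L^2$,

$$\min_{k\ge0}\mathbb E[(1-kG)^2]=\frac1{1+(\operatorname{SR}(G)^+)^2}. \tag{12}$$

This gives $1+S_\circ^2=1/R_\circ$. Applied to nearly optimal strategies for $R$, it gives $1+S^2\ge1/R$. Lemma 1 with $\Phi_t=Y_t^2$ provides $\tau^*\in\mathcal T(p)$ such that $\mathbb E[Y_{\tau^*}^2]\ge R$ for every strategy. By (12), every strategy then has $\operatorname{SR}(G_{\tau^*})\le\sqrt{1/R-1}$. Thus $1+S^2=1/R$.

Let $s$ be the standard deviation of $G_{\tau^*}$. Then

$$J(v,\tau^*)\ge((s-\Delta)^+)^2-\lambda(X_0+\Delta+Ss)\ge-\lambda X_0-\frac{\lambda^2S^2}4-\lambda(1+S)\Delta .$$

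For the other direction, use the identity behind the embedding of [2]:

$$J(v,\tau)=\min_\gamma\Big\{\mathbb E[(X_\tau-\gamma)^2]-\lambda\gamma+\frac{\lambda^2}4\Big\}. \tag{13}$$

Multiply a nearly optimal strategy for $R$ by $k=\lambda/(2R)$, and take $\gamma=X_0+k$. In the limit,

$$J^*\le(k\sqrt R+\Delta)^2-\lambda(X_0+k)+\frac{\lambda^2}4=-\lambda X_0-\frac{\lambda^2S^2}4+\lambda\Delta\sqrt{1+S^2}+\Delta^2 .$$

This proves (4). □

### The Proof of Theorem 1

*Proof.* Fix $\gamma$ and $\varphi$. By (1), $\mathbb E[(w+D'v)^2]$ is a positive definite form in $(w,v)$. Backward induction shows that $V_t$ is convex and that

$$k_1w^2-k_2(1+Q^2)\le V_t(w,Q)\le k_2(1+w^2+Q^2)$$

for some $k_1,k_2>0$. Minimizers in (5) therefore exist and are $O(1+|w|+|Q|)$. A Borel choice, such as the minimizer of least norm, defines an admissible strategy.

For any strategy, backward induction shows that the Snell envelope of $(X_t-\gamma)^2-\varphi_t$, with stopping restricted to $I$, is at least $V_t(w_t,Q_t)$. Equality holds for the minimizing feedback. Thus

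$$\min_v\max_\sigma\mathbb E[(X_\sigma-\gamma)^2-\varphi_\sigma]=C_0(w_0,Q_0). \tag{14}$$

The left side is a partial minimum of a jointly convex function, so it is convex in $(\gamma,\varphi)$.

Take $\vartheta=(v,\gamma)$ and $\Phi_t=(X_t-\gamma)^2-\lambda\gamma+\lambda^2/4$. Since $\|X_t-\gamma\|_2\ge|\gamma|\rho^{t/2}-\|A_t\|_2$, the mean $\mathbb E[\Phi_t]$ is bounded below and tends to infinity with $|\gamma|$, uniformly in $v$. By Lemma 1 and (14), the minimum in (6) is attained. Call its value $j$.

Lemma 1 and (13) give $\tau^*\in\mathcal T(p)$ with $J(v,\tau^*)\ge j$ for all $v$. Let $v^*$ be the feedback at a solution of (6). By (13) and (14), $J(v^*,\tau)\le j$ for all $\tau\in\mathcal T(p)$. Hence $(v^*,\tau^*)$ is a saddle point with value $j$. □

### The Proof of Theorem 2

*Proof.* We have $m(a)\le1$. For $a\ge2$, the inequality $\mathbb E|1-u'D|^a\le1$ confines $u$ to the compact set where $\mathbb E(1-u'D)^2\le1$. By Fatou's lemma, $m(a)$ is attained and the set defining $a^*$ is closed. This set contains $2$.

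The map $u\mapsto P(u'D<0)$ is positive and lower semicontinuous on the unit sphere, so it has a minimum $\delta>0$. Then $m(a)\ge\delta$ for all $a$, and hence $a^*<\infty$.

(i) Use $v_t=Y_tu^*$ and put $N_t=|Y_t|\rho^{-t/2}$. By the definition of $a^*$, the process $\rho^tN_t^{a^*}$ is a supermartingale. For $\tau\in\mathcal T(p)$, Hölder's inequality gives

$$\mathbb E[Y_\tau^2]=\mathbb E[\rho^\tau N_\tau^2]\le\mathbb E[\rho^\tau N_\tau^{a^*}]^{2/a^*}\,\mathbb E[\rho^\tau]^{\alpha}\le R_\circ(p)^\alpha .$$

Now apply (12) and Proposition 1. If $a^*=2$, the bound is trivial and is also secured by not trading.

(ii) Fix $a>a^*$ and let $q=a/(a-1)\in(1,2)$. Let $\mathcal N$ be the space of bounded $\sigma(D)$-measurable variables $\zeta$ with $\mathbb E[\zeta D]=0$, equipped with the $L^q$ norm.

By the Hahn–Banach theorem, the functional $\zeta\mapsto\mathbb E[\zeta]$ on $\mathcal N$ is represented by some $\xi\in L^a(\sigma(D))$ of the same norm. On bounded variables, the functional $\zeta\mapsto\mathbb E[(1-\xi)\zeta]$ vanishes on the common kernel of the $n$ functionals $\mathbb E[\zeta D^i]$. Hence $1-\xi=u'D$ for some $u$, and

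$$\|\xi\|_a\ge m(a)^{1/a}>\rho^{(a-2)/(2a)} .$$

So there is $\zeta\in\mathcal N$ with $\mathbb E[\zeta]=1$ and $\|\zeta\|_q\le\rho^{-(a-2)/(2a)}$. Equivalently,

$$\rho\,\mathbb E\big[(|\zeta|\rho^{-1/2})^q\big]\le1 .$$

Put $L_t=\prod_{s<t}\zeta(D_s)$, and now let $N_t=|L_t|\rho^{-t/2}$. Then $\rho^tN_t^q$ is a supermartingale, and $LY$ is a martingale for every strategy.

For $B>1$, choose $T$ with $\rho^T\le B^{-q}$. Let $p$ be the law of $\tau=T\wedge\inf\{t:N_t\ge B\}$. We have $N_\tau\le KB$, where $K=\|\zeta\|_\infty\rho^{-1/2}\ge1$. Optional stopping gives

$$R_\circ(p)=\mathbb E[\rho^\tau]\le B^{-q}+\rho^T\le2B^{-q},\qquad \mathbb E[L_\tau^2]=\mathbb E[\rho^\tau N_\tau^2]\le(KB)^{2-q}.$$

Since $\mathbb E[L_\tau Y_\tau]=1$, the Cauchy–Schwarz inequality yields $R(p)\ge(KB)^{q-2}$. Also $(2-q)/q=1-2/a$. Letting $B\to\infty$ excludes every bound $R\le\text{const}\cdot R_\circ^{\alpha'}$ with $\alpha'>1-2/a$. Finally, let $a\downarrow a^*$.

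(iii) If $a^*>2$, then $\mathbb E|1-u^{*\prime}D|^{a^*}<1$. So $u^{*\prime}D$ lies in $L^{a^*}$ and has positive mean. Conversely, a portfolio as in (iii) can be scaled so that $\mathbb E(1-u'D)^2<1$. By continuity, $\mathbb E|1-u'D|^a\le\rho^{(a-2)/2}$ for $a$ slightly above $2$. □

### The Proof of Theorem 3

*Proof.* We have $R_\circ=\sum_tp_t^h\rho^t\sim h\rho/(1-\rho)$, because the dates after $\Lambda^2$ contribute at most $\rho^{\Lambda^2}=o(h)$. It remains to show that $R\sim h\Lambda/H$.

By (1), $\bar u$ exists and $H>0$. Put $g_t=\bar u'D_t$, choose $K$ with $|g_t|\le K$, and let

$$L_t=\exp\Big(Ht-\sum_{s<t}g_s\Big).$$

The first-order condition for $\bar u$ is $\mathbb E[De^{-\bar u'D}]=0$. Hence $L$ is a martingale, and so is $LY$ for every strategy.

*Upper bound.* Use (9), and write $\eta=\Lambda^{-1/2}$, $B=1+1/\Lambda$ and $x_t=Y_t/B$. Take $h$ so small that $\eta K\le1/2$ and $H':=H-\eta K^2>0$. Since

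$$x_{t+1}=x_t\big(1-\eta(1-x_t)g_t\big),\qquad 1-x_{t+1}=(1-x_t)(1+\eta x_tg_t),$$

we have $0<x_t<1$. In particular, $G_t>-1/\Lambda$.

The odds $O_t=x_t/(1-x_t)$ start at $\Lambda$. From $s-s^2\le\log(1+s)\le s$ for $|s|\le1/2$, we get $\log(O_{t+1}/O_t)\le-\eta g_t+\eta^2K^2$. Therefore

$$O_t\le\Lambda\exp\big(\eta(\log L_t-H't)\big).$$

By the maximal inequality, $\sup_tL_t\le1/h$ outside an event of probability at most $h$. Outside that event,

$$Y_t\le B\min\{1,e^{-\eta H'(t-t_0)}\},\qquad t_0=\frac{\Lambda+\eta^{-1}\log\Lambda}{H'}\sim\frac\Lambda H .$$

Uniformly in $\tau\in\mathcal T(p^h)$, it follows that

$$\mathbb E[Y_\tau^2]\le B^2\Big[h+(1+o(1))h\Big(t_0+1+\frac1{2\eta H'}\Big)+e^{-2\eta H'(\Lambda^2-t_0)}\Big]=(1+o(1))\frac{h\Lambda}H .$$

*Lower bound.* Fix $\delta\in(0,1)$ and set

$$k=\lfloor(1-\delta)\Lambda/H\rfloor,\qquad \ell=\frac1{2hk},\qquad \sigma=\inf\{t:L_t>\ell\}.$$

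Under $d\tilde P=L_k\,dP$, the variables $g_0,\dots,g_{k-1}$ are i.i.d., bounded and centered. For small $h$, we have $\log\ell-Hk\ge\delta\Lambda/2$. Hoeffding's inequality gives

$$\varepsilon:=\tilde P(\sigma\le k)\le k\exp\Big(-\frac{\delta^2\Lambda^2}{8kK^2}\Big)=o(1/k).$$

Since $\ell<L_\sigma\le e^{H+K}\ell$ on $\{\sigma\le k\}$,

$$P(\sigma\le k)\le\varepsilon/\ell=o(h),\qquad \mathbb E[L_\sigma^2;\sigma\le k]\le e^{H+K}\ell\varepsilon. \tag{15}$$

Let $h'=\min\{h,p^h_1,\dots,p^h_k\}-P(\sigma\le k)$, so that $h'\sim h$. For $1\le t\le k$, define

$$\beta_t^0=h'L_t\mathbf 1_{\{\sigma>t\}}+\tfrac14\mathbf 1_{\{\sigma=t\}},\qquad \beta_t=\beta_t^0+p_t^h-\mathbb E[\beta_t^0].$$

Then $\beta_t\ge\beta_t^0\ge0$ and $\mathbb E[\beta_t]=p_t^h$. For small $h$,

$$\sum_{t\le k}\beta_t\le\tfrac12+\tfrac14+\sum_{t\le k}p_t^h\le1 .$$

Distribute the remaining weight over the dates $t>k$ in proportion to $p_t^h$. This defines $\tau\in\mathcal T(p^h)$.

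Take any strategy and put $\mathcal E=\mathbb E[Y_\tau^2]$. From $\beta\ge\beta^0$ we get $\mathbb E[Y_\sigma^2;\sigma\le k]\le4\mathcal E$. We also get a date $t\le k$ with $\mathbb E[L_tY_t^2;\sigma>t]\le\mathcal E/(h'k)$. For this date, optional stopping, the Cauchy–Schwarz inequality and (15) give

$$1=\mathbb E[L_tY_t;\sigma>t]+\mathbb E[L_\sigma Y_\sigma;\sigma\le t]\le\sqrt{\frac{\mathcal E}{h'k}}+\sqrt{\frac{2e^{H+K}\varepsilon\,\mathcal E}{hk}} .$$

Hence $R\ge(1-o(1))hk$. Letting $\delta\downarrow0$ completes the proof. □

### The Proof of Theorem 4

*Proof.* Put $L_t=e^{-W_t-t/2}$ and $d\tilde P=L_T\,dP$. Every strategy has $\mathbb E[\sup_tY_t^2]<\infty$, and $L_T\in L^2$. So $Y$ is a $\tilde P$-martingale, and

$$\mathbb E[L_\tau Y_\tau]=1\quad\text{for every exit time }\tau\le T. \tag{16}$$

Let $\mathcal K$ be the set of strategies with $0\le\pi\le Y$. It is convex, closed and bounded in $L^2(dt\otimes dP)$. On $\mathcal K$, we have $Y>0$ and $\mathbb E|Y_t-Y_s|^4\le\text{const}\cdot|t-s|^2$. By Kolmogorov's criterion, the $1/8$-Hölder norm of $Y$ is bounded in $L^2$, uniformly on $\mathcal K$.

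*Step 1: a class of value functions.* Call an even convex function $V$ *regular* if there is a nondecreasing function $g$ on $(0,\infty)$ such that $g(z)/z$ is nonincreasing, bounded and at least $1$, and

$$2z\in\partial V(g(z))\quad\text{for all }z>0 .$$

The function $x^2$ is regular, with $g(z)=z$. We show that trading and exit both preserve regularity.

For a trading period of length $d>0$, let $C(x)=\inf_\pi\mathbb E[V(x-G_d)]$. This function is even and convex. Put $g_s(z)=\mathbb E[L_sg(zL_s)]$. For $s>0$, this is a smooth increasing bijection of $(0,\infty)$, and $g_s(z)/z$ is nonincreasing, bounded and at least $e^s$.

The $\tilde P$-martingale $Y_s=g_{d-s}(zL_s)$ runs from $x=g_d(z)$ to $g(zL_d)$. By Itô's formula, its exposure is

$$\pi_s=zL_s\,g_{d-s}'(zL_s)\in[0,Y_s].$$

For any other shortfall process $\hat Y$, started at any $\hat x$,

$$\mathbb E[V(\hat Y_d)]\ge\mathbb E[V(Y_d)]+2z\,\mathbb E[L_d(\hat Y_d-Y_d)]=\mathbb E[V(Y_d)]+2z(\hat x-x).$$

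Thus $Y$ is optimal and $2z\in\partial C(g_d(z))$. So $C$ is regular, and $C'(x)\le2e^{-d}x$ for almost every $x>0$.

Now let $V^+(x)=\max\{x^2-\varphi,C(x)\}$. The function $x^2-C(x)$ increases strictly to infinity on $(0,\infty)$. So there is $b\ge0$ such that the second entry is strictly larger on $(0,b)$ and the first is strictly larger on $(b,\infty)$. Then $V^+$ is regular, with

$$g^+(z)=\max\{z,\ \min\{g_d(z),b\}\}.$$

The monotonicity properties and the bounds are immediate. The subgradient condition is inherited from $C$ if $g_d(z)\le b$, and from $x^2$ if $z\ge b$. In the remaining case, $2z$ lies between $2g_d^{-1}(b)$ and $2b$, and both belong to $\partial V^+(b)$.

*Step 2: finitely many exit dates.* Suppose $\mu$ has finite support $\{t_i\}$. The proof of Lemma 1 applies unchanged with $\Phi_t=Y_t^2$. It gives a maximizing exit time $\tau$ and optimal prices $\varphi$.

Starting from the last date, alternate the two operations of Step 1 and concatenate the optimal strategies. As in (14), the resulting strategy minimizes $\max_\sigma\mathbb E[Y_\sigma^2-\varphi_\sigma]$. It belongs to $\mathcal K$ and satisfies

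$$R(\mu)\le\mathbb E[Y_\tau^2]\le\int\varphi\,d\mu+\max_\sigma\mathbb E[Y_\sigma^2-\varphi_\sigma]=R(\mu).$$

So $(Y,\tau)$ is a saddle point, and $\tau$ solves the unconstrained stopping problem. It therefore stops only where the payoff is at least the continuation value, and continues only where the reverse holds. With the thresholds $b_i$ of Step 1, and threshold zero at the last date,

$$Y_{t_i}\ge b_i\ \text{ on }\{\tau=t_i\},\qquad Y_{t_i}\le b_i\ \text{ on }\{\tau>t_i\}. \tag{17}$$

*Step 3: a general exit law.* Obtain $\mu_j$ from $\mu$ by rounding up to multiples of $T/j$. Let $(Y^j,\tau_j)$ be the saddle point of Step 2 for $\mu_j$, with value $R_j$. Put $F(Y)=\sup_{\tau\in\mathcal T(\mu)}\|Y_\tau\|_2$. Rounding maps $\mathcal T(\mu)$ into $\mathcal T(\mu_j)$, so

$$F(Y^j)\le\sqrt{R_j}+O(j^{-1/8}).$$

Along a subsequence, $\pi^j$ converges weakly to some $\pi^*\in\mathcal K$. Since $F$ is convex and continuous in $\pi$, we get $F(Y^*)^2\le\liminf R_j$.

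We use the Baxter–Chacon compactness theorem [21]. Along a further subsequence, there is an exit time $\tau^*$ with $\mathbb E[\xi f(\tau_j)]\to\mathbb E[\xi f(\tau^*)]$ for all $\xi\in L^1(\mathcal F_T)$ and $f\in C[0,T]$. By density, the convergence extends to $\mathcal F_T$-measurable continuous random functions with integrable supremum. In particular, $\tau^*$ has law $\mu$, and every strategy satisfies

$$\mathbb E[Y_{\tau^*}^2]=\lim_j\mathbb E[Y_{\tau_j}^2]\ge\limsup_jR_j\ge F(Y^*)^2 .$$

Thus $(\pi^*,\tau^*)$ is a saddle point. Taking $Y=Y^*$ shows that $R_j\to R(\mu)$. The identity $1+S^2=1/R$ follows from (12) as before.

*Step 4: the floor.* Since $Y^j$ minimizes $\mathbb E[Y_{\tau_j}^2]$ over an affine space,

$$\mathbb E[(Y^*_{\tau_j}-Y^j_{\tau_j})^2]=\mathbb E[(Y^*_{\tau_j})^2]-R_j\to0 .$$

This difference also tends to zero in $L^1(\tilde P)$. By Doob's inequality, $\sup_{t\le\tau_j}|Y_t^*-Y_t^j|\to0$ in $\tilde P$-probability, and hence in $P$-probability.

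Let $(\hat Y,\hat\tau)$ be an independent copy of $(Y,\tau)$, and define

$$\Psi(Y,\tau)=\mathbb E\big[(\hat\tau-\tau)^+\min\{1,(\hat Y_\tau-Y_\tau)^+\}\big].$$

By (17), $\Psi(Y^j,\tau_j)=0$. Each process enters $\Psi$ only up to its own exit time, so $\Psi(Y^*,\tau_j)\to0$.

For fixed $Y^*$, the integrand is a bounded continuous random function of the two dates. It can be approximated in $L^1(P\otimes P;C([0,T]^2))$ by finite sums of products $\xi f(s)\,\hat\xi\hat f(t)$. The convergence in Step 3 therefore gives $\Psi(Y^*,\tau^*)=0$.

Let $b(t)$ be the essential supremum of $Y^*_t\mathbf 1_{\{\tau^*>t\}}$. It is lower semicontinuous by Fatou's lemma, and the first part of (10) holds by definition. By Fubini's theorem, $\Psi(Y^*,\tau^*)=0$ implies $Y^*_{\tau^*}\ge b(\tau^*)$ a.s.

For the reverse inequality, choose a countable set $E\subset[0,T]$ such that the points $(s,b(s))$, $s\in E$, are dense in the graph of $b$ in $[0,T]\times[0,\infty]$. Almost surely, $Y_s^*\le b(s)$ for all $s\in E$ with $s<\tau^*$.

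For all but countably many $t>0$, the point $(t,b(t))$ is a limit of graph points from the left. Indeed, an exceptional $t$ is the first date after some rational number at which $b$ lies in some member of a fixed countable base of $[0,\infty]$. Each such pair determines at most one date.

If $\mu$ is atomless, then $\tau^*$ is almost surely not exceptional. We can then choose $s_i\in E$ with $s_i<\tau^*$, $s_i\to\tau^*$ and $b(s_i)\to b(\tau^*)$. Continuity of $Y^*$ gives $Y^*_{\tau^*}\le b(\tau^*)$. □

### The Proof of Theorem 5

*Proof.* For $\kappa\in[\sqrt2-1,1)$, put

$$a=1+\frac1\kappa,\qquad r=\frac{\kappa(1+\kappa)}{1-\kappa},\qquad \nu=\frac{\kappa^2+2\kappa-1}{2(1-\kappa)} .$$

The last relation is the inverse of the formula in (iii). Under $\pi=\kappa Y$, we have $Y_t=\exp(-\kappa W_t-(\kappa+\kappa^2/2)t)$. Define

$$N_t=Y_te^{rt/2}=e^{\kappa(\nu t-W_t)},\qquad M_t=e^{-rt}N_t^a=e^{-(1+\kappa)W_t-(1+\kappa)^2t/2}.$$

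Then $M$ is a martingale. Moreover $L=M/Y$, so $L^2=MN^{a-2}$. For every bounded exit time, Hölder's inequality gives

$$\mathbb E[Y_\tau^2]=\mathbb E[e^{-r\tau}N_\tau^2]\le\mathbb E[M_\tau]^{2/a}\,\mathbb E[e^{-r\tau}]^{1-2/a}=\mathbb E[e^{-r\tau}]^{(1-\kappa)/(1+\kappa)}. \tag{18}$$

For $\kappa=\sqrt2-1$, we have $r=1$ and $(1-\kappa)/(1+\kappa)=\sqrt2-1$. Together with (12), this proves (i).

For (iii), the time $\sigma$ is almost surely finite. Up to $\sigma$ we have $N\le e^{\kappa\ell}$, with equality at $\sigma$. Bounded convergence gives $\mathbb E[M_\sigma]=1$, that is, $\mathbb E[e^{-r\sigma}]=e^{-(1+\kappa)\ell}$. By (18),

$$\limsup_{T\to\infty}\ \sup_{\tau\in\mathcal T(\mu_T)}\mathbb E[Y_\tau^2]\le e^{-(1-\kappa)\ell}.$$

On the other hand,

$$\mathbb E[L_{\sigma\wedge T}^2]\le e^{\kappa\ell(a-2)}\,\mathbb E[M_{\sigma\wedge T}]=e^{(1-\kappa)\ell}.$$

By (16) and the Cauchy–Schwarz inequality, every shortfall process $\hat Y$ satisfies $\mathbb E[\hat Y_{\sigma\wedge T}^2]\ge e^{-(1-\kappa)\ell}$. This proves (iii).

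Finally, take $\nu=0$, so that $\kappa=\sqrt2-1$ and $r=1$. As $T\to\infty$,

$$1+S_\circ(\mu_T)^2\to e^{\sqrt2\,\ell},\qquad 1+S(\mu_T)^2\to e^{(2-\sqrt2)\ell}=\big(e^{\sqrt2\,\ell}\big)^{\sqrt2-1}.$$

Letting $e^{\sqrt2\,\ell}$ decrease to $1+s^2$ shows that the infimum in (ii) is at most $(1+s^2)^{\sqrt2-1}$. Part (i) gives the opposite inequality. □
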